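# A Short Proof of the Kolmogorov–Smirnov-Type Limit Theorem for Dependently Double-Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toparkus and Weißbach test a parametric model for double-truncated lifespans with a statistic in which both the parameter and the latent sample size are estimated. We give a short proof of their limit theorem. The estimated sample size makes the test process vanish on the full observation region. This fact yields an exact finite-sample identity, which expresses the test process through the ordinary empirical process with an estimated parameter. Slutsky's lemma then gives the limit. Neither the functional delta method nor any expansion of a square root is needed, and the influence function of the estimator may be unbounded.

**Keywords:** double truncation, goodness-of-fit, empirical process, estimated sample size

## 1 Introduction

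A lifespan is double-truncated when it is recorded only if it ends during a study period. Efron and Petrosian (1999) treat such data nonparametrically. Parametric inference with a random number of observations is developed by Weißbach and Wied (2022) for independent truncation, and by Toparkus and Weißbach (2025a) for dependence through a copula.

Toparkus and Weißbach (2025b), henceforth TW, test the fit of such a model. Their main result, Theorem 1, is the Gaussian limit of the test process. Their proof splits the process into four terms. It linearizes the square root of the estimated observation probability, approximates a random factor by a Glivenko–Cantelli argument, and establishes Hadamard differentiability of a four-component map. The functional delta method then joins the pieces. We know of no other proof. (Our comparisons and numbers refer to the arXiv text. We have not seen the journal version of 2026.)

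Our contribution is to replace those steps by one identity, equation (7) below. The remaining ingredients are classical and are also used by TW: the Donsker theorem for a bivariate distribution function (Dudley, 1966), and the expansion of Durbin (1973) for an estimated parameter. We prove both in the form needed, and use no result of TW.

Among related tests, Emura and Pan (2020) cover dependent left truncation. Escanciano and de Uña-Álvarez (2026) cover independent double truncation with a kernel statistic. They sample from the conditional distribution, so that no latent sample size is estimated.

Section 2 fixes the model and the statistic, and Section 3 proves the theorem. Appendix A contains an elementary proof of the Donsker property. A reader who accepts the textbook Donsker theorem, as TW do, can skip it.

## 2 Model, assumptions and test statistic

Fix $G,s\in(0,\infty)$ and let $S:=[0,\infty)\times[0,G]$. The latent sample consists of independent copies $(X_i,T_i)$, $i=1,\dots,n$, of a lifespan $X$ and an age at study start $T$. The hypothesis $H_0$ states that $(X,T)$ has the density $f_{\theta_0}$ from a given family $\{f_\theta:\theta\in\Theta\}$ on $S$. Here $\theta\in\Theta\subset\mathbb R^2$ collects the lifespan parameter and the copula parameter. All probabilities are taken under $\theta_0$.

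A unit is observed when it falls into
$$
D:=\{(x,t): 0<t\le x\le t+s,\ t\le G\}.
$$
For a function $g$ on $S$, write
$$
\mathbb P_n(g):=\frac1n\sum_{i=1}^n g(X_i,T_i),\qquad
\mathbb E_\theta(g):=\int_S g f_\theta,\qquad
\mathbb G_n:=\sqrt n\,(\mathbb P_n-\mathbb E_{\theta_0}).
$$
The number of observations is $M_n:=n\mathbb P_n(\mathbf 1_D)$, and the observation probability is $\alpha_\theta:=\mathbb E_\theta(\mathbf 1_D)$. Let $\hat\theta_n$ be an estimator with values in $\Theta$, and let a dot denote the gradient in $\theta$. The assumptions of TW are as follows.

- **(A1)** $0<\alpha_\theta<1$ for every $\theta\in\Theta$.
- **(A2)** For every $(x,t)$, the map $\theta\mapsto f_\theta(x,t)$ is continuously differentiable. There is an integrable $h$ on $S$ with $\|\dot f_\theta\|\le h$ for all $\theta\in\Theta$.
- **(A3)** $\hat\theta_n\to\theta_0$ in probability.
- **(A4)** $\sqrt n(\hat\theta_n-\theta_0)=\sqrt n\,\mathbb P_n(\phi)+o_P(1)$ for a function $\phi=\phi_{\theta_0}=(\phi_1,\phi_2)^{\mathrm T}$.
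- **(A5)** (a) $\mathbb E_{\theta_0}(\phi)=0$ and $\mathbb E_{\theta_0}(\|\phi\|^2)<\infty$. (b) $\phi$ is bounded, $\mathbb E_{\theta_0}(\phi\mathbf 1_D)=0$, and $\phi_\theta$ is continuously differentiable in $\theta$.

As usual, the differentiability in (A2) refers to an open set $\Theta$. (A convex $\Theta$ with $\theta_0$ on its boundary would do equally well.)

The processes are indexed by
$$
\mathcal G_D:=\{g_{x,t,D}:=\mathbf 1_{([0,x]\times[0,t])\cap D}\ :\ (x,t)\in S\}.
$$
Note that $\mathbf 1_D=g_{G+s,G,D}$ belongs to this class. The latent sample size is estimated by $\hat n:=M_n/\alpha_{\hat\theta_n}$, and the test process is
$$
\mathbb T_n
:=\frac{\sqrt{\alpha_{\hat\theta_n}}}{\sqrt{M_n}}\,n\mathbb P_n-\frac{\sqrt{M_n}}{\sqrt{\alpha_{\hat\theta_n}}}\,\mathbb E_{\hat\theta_n}
=\frac{n\mathbb P_n-\hat n\,\mathbb E_{\hat\theta_n}}{\sqrt{\hat n}}. \tag{1}
$$
Its definition on the event $\{M_n=0\}$, of probability $(1-\alpha_{\theta_0})^n\to0$, is immaterial. The test statistic is $\|\mathbb T_n\|_{\mathcal G_D}$, where $\|\cdot\|_{\mathcal G_D}$ is the supremum norm of $\ell^\infty(\mathcal G_D)$.

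## 3 Limit distribution under $H_0$

We follow the order of TW. First nothing is estimated, then $\theta_0$, and finally also $n$. Convergence in distribution is denoted by $\rightsquigarrow$, and outer probability $P^*$ is used where necessary. We use two general facts from van der Vaart (1998).

**Slutsky's lemma with continuous mapping** (Theorems 18.10 and 18.11). Let $Y_n\rightsquigarrow Y$, and let $C_n\to c$ in probability for a constant $c$, both in normed spaces. If $\Psi$ is continuous at every point $(y,c)$, then $\Psi(Y_n,C_n)\rightsquigarrow\Psi(Y,c)$.

**Convergence criterion** (Theorem 18.14). A sequence $Y_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight limit if and only if

1. its finite-dimensional distributions converge, and
2. for all $\varepsilon,\eta>0$, there is a partition of $\mathcal F$ into finitely many blocks $\mathcal F_b$ with
$$
\limsup_{n\to\infty}P^*\Big(\max_b\sup_{g,g'\in\mathcal F_b}|Y_n(g)-Y_n(g')|\ge\varepsilon\Big)\le\eta. \tag{2}
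$$

### 3.1 Known $\theta_0$ and known $n$

Let $\mathbb B$ be the Brownian bridge of the true distribution, that is, the centered Gaussian process with
$$
\operatorname{Cov}[\mathbb B(g),\mathbb B(g')]=\mathbb E_{\theta_0}(gg')-\mathbb E_{\theta_0}(g)\,\mathbb E_{\theta_0}(g'). \tag{3}
$$
We write $\mathbb B(\phi):=(\mathbb B(\phi_1),\mathbb B(\phi_2))^{\mathrm T}$, and likewise $\mathbb G_n(\phi)$.

**Lemma 3.1.** *Under $H_0$ and (A5a), $\mathbb G_n\rightsquigarrow\mathbb B$ in $\ell^\infty(\mathcal G_D\cup\{\phi_1,\phi_2\})$, with a tight version of $\mathbb B$.*

**Proof.** The multivariate central limit theorem gives the finite-dimensional limits. In (2), give $\phi_1$ and $\phi_2$ one block each, so that only $\mathcal G_D$ remains to be partitioned.

Move every unobserved unit to the point $(G+s+1,G+1)$. For $(x,t)\in S$, we then have $\mathbb G_n(g_{x,t,D})=\sqrt n(F_n-F)(x,t)$, where $F_n$ and $F$ are the empirical and the true distribution function of the moved sample. For any i.i.d. sample in $\mathbb R^2$, the process $\sqrt n(F_n-F)$ converges in $\ell^\infty(\mathbb R^2)$ to a tight limit (van der Vaart and Wellner, 1996, Example 2.5.4). Hence it satisfies (2). Alternatively, Appendix A verifies (2) directly. $\square$

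### 3.2 Estimated $\theta_0$ and known $n$

Define
$$
\mathbb U_n:=\sqrt n\,(\mathbb P_n-\mathbb E_{\hat\theta_n}),\qquad
\dot{\mathbb E}_{\theta_0}(g):=\int_S g\,\dot f_{\theta_0}.
$$
By (A2), $\|\dot{\mathbb E}_{\theta_0}(g)\|\le\int_S h$ for all $g\in\mathcal G_D$. The next proof is Durbin's argument (see also van der Vaart, 1998, Theorem 19.23), with the remainder bounded as in Appendix A.1 of TW.

**Lemma 3.2.** *Under $H_0$, (A2), (A4) and (A5a), we have $\dot\alpha_{\theta_0}=\dot{\mathbb E}_{\theta_0}(\mathbf 1_D)$ and, in $\ell^\infty(\mathcal G_D)$,*
$$
\mathbb E_{\hat\theta_n}\to\mathbb E_{\theta_0}\ \text{ in probability},\qquad
\mathbb U_n\rightsquigarrow\mathbb U:=\mathbb B-\mathbb B(\phi)^{\mathrm T}\dot{\mathbb E}_{\theta_0}.
$$

**Proof.** As $\delta\to0$, the function $|f_{\theta_0+\delta}-f_{\theta_0}-\delta^{\mathrm T}\dot f_{\theta_0}|/\|\delta\|$ tends to zero pointwise. For small $\delta$ it is at most $2h$, by the mean value theorem. Since $|g|\le1$ for $g\in\mathcal G_D$, dominated convergence gives
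$$
\big\|\mathbb E_{\theta_0+\delta}-\mathbb E_{\theta_0}-\delta^{\mathrm T}\dot{\mathbb E}_{\theta_0}\big\|_{\mathcal G_D}
\le\int_S\big|f_{\theta_0+\delta}-f_{\theta_0}-\delta^{\mathrm T}\dot f_{\theta_0}\big|=o(\|\delta\|). \tag{4}
$$
Evaluation at $\mathbf 1_D$ gives the formula for $\dot\alpha_{\theta_0}$.

By (A4) and (A5a), $\sqrt n(\hat\theta_n-\theta_0)=\mathbb G_n(\phi)+o_P(1)$, which is bounded in probability. Taking $\delta=\hat\theta_n-\theta_0$ in (4) therefore yields, uniformly on $\mathcal G_D$,
$$
\sqrt n\,(\mathbb E_{\hat\theta_n}-\mathbb E_{\theta_0})=\mathbb G_n(\phi)^{\mathrm T}\dot{\mathbb E}_{\theta_0}+o_P(1).
$$
Hence $\mathbb E_{\hat\theta_n}\to\mathbb E_{\theta_0}$ in probability, and $\mathbb U_n=\mathbb G_n-\mathbb G_n(\phi)^{\mathrm T}\dot{\mathbb E}_{\theta_0}+o_P(1)$. Up to $o_P(1)$, this is a bounded linear image of $\mathbb G_n$. Lemma 3.1 and Slutsky's lemma give the limit. $\square$

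### 3.3 Estimated $\theta_0$ and estimated $n$

The estimation of $n$ requires no further expansion.

**Theorem 1** (Toparkus and Weißbach). *Under $H_0$ and (A1)–(A5), $\mathbb T_n\rightsquigarrow\mathbb H$ in $\ell^\infty(\mathcal G_D)$, where $\mathbb H$ is the centered Gaussian process*
$$
\mathbb H(g):=\mathbb B(g)-\mathbb B(\phi)^{\mathrm T}\dot{\mathbb E}_{\theta_0}(g)
+\big[\mathbb B(\phi)^{\mathrm T}\dot\alpha_{\theta_0}-\mathbb B(\mathbf 1_D)\big]\frac{\mathbb E_{\theta_0}(g)}{\alpha_{\theta_0}}.
$$

**Proof.** The numerator of (1) is
$$
n\mathbb P_n-\hat n\,\mathbb E_{\hat\theta_n}=\sqrt n\,\mathbb U_n-(\hat n-n)\,\mathbb E_{\hat\theta_n}. \tag{5}
$$
At $\mathbf 1_D$, the left side equals $M_n-\hat n\,\alpha_{\hat\theta_n}=0$. Therefore
$$
\hat n-n=\sqrt n\,\mathbb U_n(\mathbf 1_D)/\alpha_{\hat\theta_n}. \tag{6}
$$
Substitute (6) into (5) and divide by $\sqrt{\hat n}$. Whenever $M_n>0$, this gives the exact identity
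$$
\boxed{\ \mathbb T_n=\sqrt{\frac n{\hat n}}\,\left(\mathbb U_n-\mathbb U_n(\mathbf 1_D)\,\frac{\mathbb E_{\hat\theta_n}}{\alpha_{\hat\theta_n}}\right).\ } \tag{7}
$$

By Lemma 3.2, $\mathbb U_n\rightsquigarrow\mathbb U$ and $\mathbb E_{\hat\theta_n}\to\mathbb E_{\theta_0}$ in probability. In particular, $\alpha_{\hat\theta_n}=\mathbb E_{\hat\theta_n}(\mathbf 1_D)\to\alpha_{\theta_0}>0$, and then $\hat n/n\to1$ by (6), both in probability. The right side of (7) is a continuous function of $(\mathbb U_n,\mathbb E_{\hat\theta_n},\alpha_{\hat\theta_n},\hat n/n)$ wherever the last two arguments are positive. By Slutsky's lemma,
$$
\mathbb T_n\rightsquigarrow\mathbb U-\mathbb U(\mathbf 1_D)\,\frac{\mathbb E_{\theta_0}}{\alpha_{\theta_0}}.
$$
This is $\mathbb H$, because $\mathbb U(\mathbf 1_D)=\mathbb B(\mathbf 1_D)-\mathbb B(\phi)^{\mathrm T}\dot\alpha_{\theta_0}$. As a bounded linear image of $\mathbb B$, it is centered Gaussian. $\square$

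The operation in the parentheses of (7) is the familiar one that ties a Brownian motion down to a bridge. TW list it in their Table 1 as the form of the limit for known $\theta_0$. Identity (7) shows that it already describes the finite-sample process, with $\theta_0$ estimated. The square roots of $M_n$ and $\alpha_{\hat\theta_n}$ enter only through a common factor that tends to one, so they need not be differentiated.

### 3.4 Covariance function for the critical value

By continuity of the norm, $\|\mathbb T_n\|_{\mathcal G_D}\rightsquigarrow\|\mathbb H\|_{\mathcal G_D}$. Simulating this limit requires the covariance of $\mathbb H$. For $g_1,g_2\in\mathcal G_D$, put
$$
c_i:=\mathbb E_{\theta_0}(g_i)/\alpha_{\theta_0},\qquad
K_i:=c_i\,\dot\alpha_{\theta_0}-\dot{\mathbb E}_{\theta_0}(g_i).
$$
Then $\mathbb H(g_i)=\mathbb B(g_i)-c_i\mathbb B(\mathbf 1_D)+K_i^{\mathrm T}\mathbb B(\phi)$, and the function $g_i-c_i\mathbf 1_D+K_i^{\mathrm T}\phi$ has mean zero. By (3), the covariance is the expected product of these two functions. With $\mathbb E_{\theta_0}(\phi\mathbf 1_D)=0$ from (A5b), we recover the formula of TW:
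$$
\begin{aligned}
\operatorname{Cov}[\mathbb H(g_1),\mathbb H(g_2)]
={}&\mathbb E_{\theta_0}(g_1g_2)-\mathbb E_{\theta_0}(g_1)\mathbb E_{\theta_0}(g_2)/\alpha_{\theta_0}\\
&+K_2^{\mathrm T}\mathbb E_{\theta_0}(g_1\phi)+K_1^{\mathrm T}\mathbb E_{\theta_0}(g_2\phi)+K_1^{\mathrm T}\mathbb E_{\theta_0}(\phi\phi^{\mathrm T})K_2 .
\end{aligned}
$$

## 4 Conclusion

Beyond the Donsker property, Theorem 1 rests on one first-order expansion and one identity. The four-term decomposition of TW, their Lemmas 4.1, 4.2, B.1 and B.2, the functional delta method and the permanence theorems for Donsker classes are all dispensable.

The proof also needs fewer assumptions. It does not use (A3), the bound $\alpha_\theta<1$, or any part of (A5b), so Theorem 1 holds without them. In their conclusion, TW single out the boundedness of $\phi$ as the one requirement that goes beyond the parametric analysis. It can be dropped.

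## Appendix A. Direct proof of condition (2) in Lemma 3.1

We verify (2) for $\mathbb G_n$ on $\mathcal G_D$ without citing a Donsker theorem. The devices are classical. The binary decomposition is that of the Rademacher–Menshov inequality, and fourth moments over rectangles are used by Bickel and Wichura (1971).

The distribution functions of $X$ and $T$ are continuous. For $j\ge0$, cut $[0,\infty)$ at the smallest quantiles of $X$ of orders $i2^{-j}$, $0<i<2^j$, assigning each cut point to the interval on its left. This gives $2^j$ *intervals of level $j$*. Each has probability $2^{-j}$ and is the union of two intervals of level $j+1$. Cut $[0,G]$ in the same way for $T$.

A *$(j,k)$-box* is a set $D\cap(I\times J)$ with $I$ of level $j$ and $J$ of level $k$. Let $W_{jk}$ be the maximum of $|\mathbb G_n(\mathbf 1_A)|$ over all $(j,k)$-boxes $A$, and let $m:=\lfloor\log_2n\rfloor$.

**Moments.** Let $r:=\max(j,k)\le m$. A $(j,k)$-box $A$ has probability $p\le2^{-r}$. Its centered indicator $\xi$ satisfies $E\xi^4\le E\xi^2\le p$. Since $1/n\le2^{-r}$,
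$$
E\,\mathbb G_n(\mathbf 1_A)^4=\frac{nE\xi^4+3n(n-1)(E\xi^2)^2}{n^2}\le\frac pn+3p^2\le4\cdot2^{-r}p .
$$
The $(j,k)$-boxes are disjoint, so summing over them gives $EW_{jk}^4\le4\cdot2^{-r}$. Thus
$$
EW_{jk}\le\sqrt2\cdot2^{-r/4}. \tag{A.1}
$$

**Decomposition.** Fix $l\ge0$ and take $n$ so large that $m>l$. For each $g\in\mathcal G_D$, fix one point $(x,t)$ with $g=g_{x,t,D}$. Let $L_j$ be the union of the level-$j$ intervals to the left of the one containing $x$. Define $L'_k$ from $t$ in the same way, and let $g^{(j)}$ be the indicator of $D\cap(L_j\times L'_j)$.

The sets $L_j$ increase from $L_0=\emptyset$, and each $L_j\setminus L_{j-1}$ is empty or a single interval of level $j$. The same holds for the $L'_k$. Hence $g^{(m)}-g^{(l)}$ is a sum of indicators of boxes, with at most one $(j,k)$-box for each pair $j,k\ge1$ with $l<\max(j,k)\le m$.

The remainder satisfies $0\le g-g^{(m)}\le b:=\mathbf 1_A+\mathbf 1_{A'}$. Here $A$ is the $(m,0)$-box whose first interval contains $x$, and $A'$ is the $(0,m)$-box whose second interval contains $t$. It follows that
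$$
-\sqrt n\,\mathbb E_{\theta_0}(b)\le\mathbb G_n(g-g^{(m)})\le\mathbb G_n(b)+\sqrt n\,\mathbb E_{\theta_0}(b).
$$
Moreover, $|\mathbb G_n(b)|\le W_{m0}+W_{0m}$ and $\mathbb E_{\theta_0}(b)\le2\cdot2^{-m}\le4/n$. Altogether, for every $g\in\mathcal G_D$,
$$
|\mathbb G_n(g)-\mathbb G_n(g^{(l)})|\le V_{n,l}:=\frac4{\sqrt n}+\sum_{\substack{j,k\ge0\\ l<\max(j,k)\le m}}W_{jk}. \tag{A.2}
$$

**Partition.** Put two members of $\mathcal G_D$ into the same block if they have the same $g^{(l)}$. There are at most $4^l$ blocks, and they do not depend on $n$. By (A.2), $\mathbb G_n$ varies by at most $2V_{n,l}$ on each block. There are $2r+1$ pairs with $\max(j,k)=r$, so (A.1) and Markov's inequality give
$$
\limsup_{n\to\infty}P(2V_{n,l}\ge\varepsilon)\le\frac{2\sqrt2}{\varepsilon}\sum_{r>l}(2r+1)\,2^{-r/4}.
$$
The series converges, so the right side is at most $\eta$ for large $l$. This proves (2). $\square$
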